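# How aggressive can clustered UCB be? A harmonic-mean law for optimistic elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

EClusUCB samples arms optimistically with an exploration parameter $\rho_s$ and eliminates arms within clusters with a second parameter $\rho_a$. Both confidence radii shrink on a clock shared by all arms. We determine which parameters give logarithmic regret, and the exact leading constant for every clustering. For $\rho_a\le\rho_s$, regret is logarithmic on all fixed instances if and only if $1/\rho_a+1/\rho_s\le4$. The elimination radius may therefore be too narrow to be a valid confidence radius by itself. On the boundary curve the algorithm attains the optimal two-armed trade-off between regret and commitment time. Near the end of the curve it attains the Gaussian Lai–Robbins regret up to $O(\log^\gamma T)$ and commits in expected time $O(\log^{2-\gamma}T)$, which answers a question of Zhang & Ying (2023). At the endpoint the shared clock causes a second transition: the optimal constant persists for small gaps exactly when the exploration factor satisfies $\psi\gg T/\log T$. The same effect forces regret of order at least $\log^{3/2}(T)/\Delta$ on OCUCB at its critical constant.

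## 1. Introduction

A stochastic bandit has $K$ arms, each producing independent rewards in $[0,1]$ with unknown mean $r_i$. Let $*$ be the best arm, let $\Delta_i=r^*-r_i$, and let $N_i(T)$ count the pulls of arm $i$ up to a known horizon $T$. The expected regret is

$$\mathbb E[R_T]=\sum_{i\ne *}\Delta_i\,\mathbb E[N_i(T)].$$

By Lai & Robbins (1985), the best leading term of the form $\text{const}\cdot\sum_i\log T/\Delta_i$ has constant $1/2$. This term is also the exact optimum for Gaussian rewards of variance $1/4$.

Building on UCB-Improved (Auer & Ortner, 2010), the paper *UCB with clustering and improved exploration* (Anonymous, n.d.) introduced EClusUCB, with parameters $\rho_a,\rho_s$ and $\psi$. Its regret bound charges separately for the failure of each confidence radius. For $\psi$ of order $T$, that bound is polynomial in $T$ whenever $\rho_a<1/2$. At the recommended values $\rho_a=\rho_s=1/2$ and $\psi=T/\log K$, its leading constant is at least $64$.

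The closest work on two radii is the algorithm UCB$_\alpha$ of Degenne et al. (2019). They observed that sampling with a wider radius keeps the pull counts within a bounded ratio, and used this to bound the decision time. Their narrow radius is calibrated to be valid by itself. Garivier et al. (2016) showed that uniform exploration followed by commitment loses a factor of two. Qin & Russo (2024) described the first-order frontier between regret and experiment length, and Yang et al. (2024) studied its minimal-regret end. Zhang & Ying (2023) showed that regret within $O(\log^\gamma T)$ of the Lai–Robbins term, with error probability $O(1/T)$, requires commitment time $\Omega(\log^{2-\gamma}T)$. For $\gamma=1/2$ they achieved $O(\log^2T)$ and asked whether $O(\log^{3/2}T)$ is possible.

The closest work on a shared clock is OCUCB (Lattimore, 2015), whose bonus for unit sub-Gaussian noise is $\sqrt{\alpha\log(\psi_0T/t)/N_i}$. Its analysis requires $\alpha>2$, and Lattimore suggested that $\alpha=2$ with an added iterated logarithm should be asymptotically optimal. The optimal policies of Lai (1987) and Lattimore (2018) instead give each arm its own confidence level.

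### Our Work

We ask how small the three parameters of EClusUCB can be, and what regret they then produce.

The two radii act through their **harmonic mean**. The bounded count ratio makes a comparison of two narrow intervals as reliable as a two-sample test at a higher confidence level. This gives the exact region of logarithmic regret, including its boundary, and the exact constant inside it (Theorems 1 and 2). At the endpoint $\rho_a=\rho_s=1/2$ the count ratio is unbounded, so other arms can run down the clock while the best arm waits. Theorem 3 determines the cost of this up to a constant factor.

Table 1: Guarantees on a fixed instance, with $L=\log T$. The regret factor is relative to $\sum_iL/(2\Delta_i)$, and $\alpha>1$ is the ratio of the two radii.

| Algorithm | Regret factor | Commitment time |
|---|---|---|
| EClusUCB, original bound | $128$ or more | not given |
| UCB$_\alpha$, as listed by Zhang & Ying (2023) | $\alpha^2+o(1)$ | $O(L)$ |
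| EOCP-UG (Zhang & Ying, 2023) | $1+O(L^{-1/2})$ | $O(L^2)$ |
| Corollary 2(i) | $2(1+\alpha^2)/(1+\alpha)^2+o(1)$ | $O(L)$ |
| Corollary 2(ii), $0<\gamma<1$ | $1+O(L^{\gamma-1})$ | $O(L^{2-\gamma})$ |

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 proves the main theorem. Section 5 concludes. The remaining proofs are in the appendices.

## 2. Efficient Clustered UCB

**Notation.** The optimal arm is unique. Write $\Delta=\min_{i\ne*}\Delta_i$, $L=\log T$, $\ell_i=\log(T\Delta_i^2)$ and $\ell=\log(T\Delta^2)$. Let $\hat r_i$ and $N_i$ be the current sample mean and count of arm $i$. The arms are partitioned into $p$ clusters, and we condition on the partition if it is random. Let $i^\circ$ be a best arm of the cluster containing $i$. Define

$$\kappa=\max\Big\{0,\frac{\sqrt{\rho_s}-\sqrt{\rho_a}}{\sqrt{\rho_s}+\sqrt{\rho_a}}\Big\},\qquad 
\bar\rho=\rho_s\frac{(1-\kappa)^2}{1+\kappa^2},\qquad 
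D_i=\max\Big\{\Delta_i,\frac{\Delta_i-\Delta_{i^\circ}}{1-\kappa}\Big\}.$$

Thus $\bar\rho=2\rho_a\rho_s/(\rho_a+\rho_s)$ if $\rho_a\le\rho_s$, and $\bar\rho=\rho_s$ otherwise.

We fix $K\ge2$ and a constant $q$. The instance and parameters may depend on $T$, subject to

$$\Delta\ge T^{-1/5},\qquad \rho_a,\rho_s\in[1/q,q],\qquad |\log(\psi/T)|\le q\log L,\qquad \kappa=0\ \text{ or }\ \kappa\ge L^{-1/2}.$$

All statements are for sufficiently large $T$. Positive constants $c,C$ may change between occurrences. They and the $o(1)$ terms depend only on $K$ and $q$, except in statements about a fixed instance.

**The algorithm.** In round $m$ the confidence level is $\Lambda=\log(\psi T4^{-m})$.

> **Algorithm 1: EClusUCB (Anonymous, n.d.).** Pull each arm once. Then repeat the following until $T$ pulls have been made, with $c_i(\rho)=\sqrt{\rho\Lambda/(2N_i)}$.
>
> 1. Pull an active arm maximizing $\hat r_i+c_i(\rho_s)$.
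> 2. *Arm rule.* Remove $i$ if $\hat r_i+c_i(\rho_a)<\hat r_j-c_j(\rho_a)$ for an active $j$ in its cluster.
> 3. *Cluster rule.* Remove a cluster if each of its active arms $i$ satisfies $\hat r_i+c_i(\rho_s)<\max_{j\text{ active}}\{\hat r_j-c_j(\rho_s)\}$.
> 4. If the round has used its allotted pulls and $m\le\frac12\log_2(7T/K)$, increase $m$.

Round $m$ is allotted $\Theta(2^m\Lambda)$ pulls per active arm, hence $\Theta(2^mL)$ pulls in total. The level at pull $t$ therefore satisfies

$$\Lambda_t=2\log\frac{Q}{\min\{\max(t,L),\,L\sqrt T\}}+O(1),\qquad Q=L\sqrt{\psi T}.\tag{1}$$

We use only (1) and $0\le\Lambda_t-\Lambda_{t+1}\le\log4$. In particular, $L-C\log L\le\Lambda_t\le2L+C\log L$.

## 3. Main results

**Theorem 1 (*Regret bound*).** *Suppose $\bar\rho\ge1/2$, and put*

$$F=\sqrt{T/\psi}\;e^{-c\Delta\sqrt L}\times\begin{cases}\sqrt L&\text{if }\kappa=0,\\ \kappa^{-3}&\text{if }\kappa>0.\end{cases}$$

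*The optimal arm is eliminated with probability at most $CF/(T\Delta^2)$. For every $i\ne*$,*

$$(1-o(1))\frac{\rho_s\ell_i}{D_i^2}\ \le\ \mathbb E[N_i(T)]\ \le\ \frac{\rho_s\ell_i}{D_i^2}+\frac{C(\log L+\kappa\sqrt{L\log L})}{\Delta_i^2}+\frac{CF}{\Delta^2}.$$

*Proof.* See Section 4. □

On a fixed instance $F\to0$, so

$$\mathbb E[R_T]\sim\rho_s\log T\sum_{i\ne*}\frac{\Delta_i}{D_i^2}.$$

Merging clusters cannot decrease any $D_i$. For given radii and fixed $K$, a single cluster is therefore best to first order. If $\rho_a\ge\rho_s$, the partition does not affect the leading term.

**Theorem 2 (*Sharpness of the threshold*).** *Fix $\rho_a,\rho_s$ with $\bar\rho<1/2$. If $\kappa>0$, suppose arms 1 and 2 share a cluster. For every $\varepsilon>0$ there is a fixed Bernoulli instance on which $\mathbb E[R_T]\ge T^{1-2\bar\rho-\varepsilon}$ for all large $T$.*

*Proof.* See Appendix A. □

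A uniformly random partition with $p<K$ puts arms 1 and 2 together with probability at least $K^{-2}$, so the conclusion holds for it too. The case $\kappa=0$ parallels the known behavior of under-exploring UCB (Salomon et al., 2011). As an example of the new region, $(\rho_a,\rho_s)=(1/3,1)$ with one cluster has regret factor about $1.07$, whereas the original bound is of order $T^{1/3}$.

**Corollary 1 (*Gap-dependent bound*).** *With $\rho_a=\rho_s=1/2$, $\psi=T/\log K$ and any partition,*

$$\mathbb E[R_T]\le\sum_{i\ne*}\Big(\frac{\log(T\Delta_i^2)}{2\Delta_i}+\frac{C\Delta_i\sqrt{\log T}}{\Delta^2}\Big).$$

*Proof.* In Theorem 1 we have $\kappa=0$, $D_i=\Delta_i$ and $F\le C\sqrt L$. □

The boundary curve $1/\rho_a+1/\rho_s=4$ is parametrized by

$$\rho_a=\frac{1+\kappa^2}{2(1+\kappa)^2},\qquad\rho_s=\frac{1+\kappa^2}{2(1-\kappa)^2}.\tag{2}$$

The *commitment time* $\tau$ is the number of pulls made before only one arm remains, or $T$ if this never happens.

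**Corollary 2 (*Regret and commitment*).** *Use (2) with $p=1$ and $\psi=T/\log K$.*

*(i) For fixed $\kappa\in(0,1)$ and gaps within a bounded ratio of each other,*

$$\mathbb E[R_T]\sim(1+\kappa^2)\sum_{i\ne*}\frac{\ell_i}{2\Delta_i},\qquad 
\mathbb E[\tau]\le\big((\kappa+\kappa^{-1})^2+o(1)\big)\sum_{i\ne*}\frac{\ell_i}{2\Delta_i^2}.$$

*(ii) For $\kappa^2=L^{\gamma-1}$ with fixed $0<\gamma<1$, on every fixed instance,*

$$\mathbb E[R_T]\le\sum_{i\ne*}\frac{\log T}{2\Delta_i}+O(\log^\gamma T),\qquad\mathbb E[\tau]=O(\log^{2-\gamma}T),$$

*and the algorithm commits to $*$ with probability $1-o(1/T)$. This also holds for Gaussian rewards with variance $1/4$ and means in $[0,1]$, if each arm is initially pulled $\lceil\kappa^3L\rceil$ times.*

*Proof.* See Appendix B. □

After rescaling the rewards, part (ii) matches the order of the lower bound of Zhang & Ying (2023) for every $\gamma$. The case $\gamma=1/2$ answers their question.

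Part (i) is optimal for two arms. The next statement is the usual change-of-measure frontier (Kaufmann et al., 2016; Qin & Russo, 2024), in a form that allows shrinking gaps.

**Proposition 1.** *Consider any policy that commits to an arm at a stopping time $\tau\le T$. Suppose its regret is at most $L^{O(1)}/\Delta'$ on all two-armed Bernoulli instances with gap $\Delta'\ge T^{-1/5}$. On means $(\frac12+\Delta,\frac12)$, where $T^{-1/6}\le\Delta=o(1)$, its regret is at least $(1-o(1))\ell/(2\Delta)$. If that regret is at most $(1+\kappa^2+o(1))\ell/(2\Delta)$ for a fixed $\kappa\in(0,1)$, then*

$$\mathbb E[\tau]\ge\big((\kappa+\kappa^{-1})^2-o(1)\big)\frac{\ell}{2\Delta^2}.$$

*Proof.* See Appendix C. □

### Analysis of the error term

The term $F$ vanishes on fixed instances, but for small gaps it can dominate the regret.

**Theorem 3 (*Critical exploration factor*).** *Let $\rho_s=1/2\le\rho_a$. Take Bernoulli arms with $r^*=1/2$ and all other means $1/2-\Delta$, where $T^{-1/5}\le\Delta\le L^{-3/2}$. Then*

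$$\mathbb E[R_T]=(1+o(1))\frac{(K-1)\ell}{2\Delta}+\Theta\Big(\frac1\Delta\sqrt{\frac{T\log T}{\psi}}\Big).$$

*On the same instances with rewards doubled, OCUCB with $\alpha=2$ and any constant $\psi_0\ge2$ has regret $\Omega(L^{3/2}/\Delta)$.*

*Proof.* See Appendix D. □

On these instances the optimal constant is attained exactly when $\psi L/T\to\infty$, and the regret is $O(L/\Delta)$ exactly when $\psi=\Omega(T/L)$. The second assertion shows that the gap-dependent bound of Lattimore (2015) cannot be extended to $\alpha=2$.

To compare the algorithms, write $\psi=TL^{2\beta-2}$. While the clock runs, $\Lambda_t/2=\log(T/t)+\beta\log\log T+O(1)$. The threshold is $\beta=1/2$, and OCUCB has $\beta=0$. The recommended EClusUCB has $\beta=1$ because its round lengths contain a logarithm. For the arm-specific level $\log(T/N_i)$, Lai (1987) needs only a coefficient above $-3/2$ on the iterated logarithm.

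## 4. Proof of Theorem 1

Double all rewards and subtract $2r^*$. Arm $i$ now has mean $-d_i$, where $d_i=2\Delta_i$, and its noise is 1-sub-Gaussian by Hoeffding's lemma. Put $d=2\Delta$. Let $S_{i,n}$ be the sum of the first $n$ noise terms of arm $i$.

"Time $t$" means the state after $t$ pulls. The tests at that time and the next choice of arm both use levels satisfying (1). Write

$$z=\sqrt{2\rho_s\Lambda},\quad\theta=\sqrt{\rho_a/\rho_s},\quad x_i=N_i^{-1/2},\quad U_i=\hat r_i+zx_i,\quad V_i=\hat r_i-zx_i.$$

We always have $z=\Theta(\sqrt L)$. The arm rule removes $i$ because of $j$ when $\hat r_j-\hat r_i>\theta z(x_i+x_j)$. If $\kappa>0$, call this a *narrow* elimination. Every other elimination of $i$ requires $U_i<V_j$ for some active $j$, and we call it *wide*.

Let $\bar n_i=\lceil C_1L/d_i^2\rceil$ and $\bar n=\max_{i\ne*}\bar n_i$. Here $C_1$ is large enough that $(\sqrt{6L}+z)/\sqrt{\bar n_i}\le d_i/4$ at all levels.

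**Lemma 1 (*Balance*).** *Let $\kappa>0$, and let $i,j$ be active arms of one cluster.*

*(a) We have $N_j\le N_i/(\kappa-C/L)^2+1$. If $N_i\ge c\kappa^3L$, then $x_j\ge(\kappa-C'/L)x_i$, where $C'$ depends on $c$.*

*(b) If one of them narrowly eliminates the other, both counts are at least $c\kappa^3L$, and*

$$\theta z(x_i+x_j)\ge\big(\sqrt{2\bar\rho\Lambda}-C/\sqrt L\big)\sqrt{x_i^2+x_j^2}.$$

*Proof.* Part (a) is the count-ratio argument of Degenne et al. (2019). The counts are equal when the first adaptive choice is made. At any later pull of $j$, arm $i$ has survived the preceding test, made with some $z'\le z(1+C/L)$. Hence

$$z(x_i-x_j)\le\hat r_j-\hat r_i\le\theta z'(x_i+x_j).$$

Since $\kappa=(1-\theta)/(1+\theta)$, we get $x_j/x_i\ge\kappa_1:=\kappa-C/L$ just before the pull. This proves the first claim. That claim gives $x_j/x_i\ge\kappa_1-\kappa_1^3/(2N_i)$ whenever both arms are active, which proves the second.

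For (b), sample means differ by at most 2, so both counts are at least $\theta^2z^2/4\ge cL$. By (a), the ratio of the smaller of $x_i,x_j$ to the larger is at least $\kappa-C/L$. The function $\phi(u)=(1+u)/\sqrt{1+u^2}$ is increasing and 1-Lipschitz on $[0,1]$. Finally, $\theta(1+\kappa)=1-\kappa$ gives $\theta z\phi(\kappa)=\sqrt{2\bar\rho\Lambda}$. □

**Lemma 2 (*Maximal inequality*).** *Let $k\in\{1,2\}$. Suppose conditionally 1-sub-Gaussian observations are each assigned predictably to at most one of $k$ sums $S^j$, with counts $N^j$. For $m_j\ge1$ and $y\ge1$,*

$$\mathbb P\Big(\text{at some time } m_j\le N^j<2m_j\text{ for all }j\text{ and }\sum_j\frac{(S^j)^2}{N^j}\ge y^2\Big)\le Cy^ke^{-y^2/2}.$$

*Proof.* We use the method of mixtures (Robbins, 1970). Average the supermartingale $\exp\sum_j(\lambda_jS^j-\lambda_j^2N^j/2)$ uniformly over the box $|\lambda_j|\le(y+1)/\sqrt{m_j}$.

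On the event, let $v_j=S^j/\sqrt{N^j}$ and $u=yv/|v|$. Consider those $\lambda$ with $\lambda_j\sqrt{N^j}=u_j+h_j$, where $|h|\le1$ and $h\cdot v\ge0$. They fill a fraction at least $cy^{-k}$ of the box, and their exponent is

$$y|v|-y^2/2+h\cdot(v-u)-|h|^2/2\ge(y^2-1)/2.$$

The mixture thus reaches $cy^{-k}e^{y^2/2}$, and Ville's inequality finishes the proof. □

Put $\eta=3\sqrt{\log L}$. Let $\mathcal T$ be the event that $|S_{j,n}|\le\eta\sqrt n$ for all $j$ and all $n\le T$. Applying Lemma 2 on dyadic blocks gives $\mathbb P(\mathcal T^c)\le L^{-3}$.

**Lemma 3 (*Typical runs*).** *For any value of $\bar\rho$, on $\mathcal T$ the optimal arm survives and $N_i(T)=(1+o(1))\rho_s\ell_i/D_i^2$ for $i\ne*$. Moreover,*

$$\mathbb E\big[\min\{N_i(T),\bar n_i\}\mathbf 1_{\mathcal T}\big]\le\frac{\rho_s\ell_i}{D_i^2}+\frac{C(\log L+\kappa\sqrt{L\log L})}{\Delta_i^2}.$$

*Proof.* On $\mathcal T$ we have $V_j<-d_j<U_j$ for all $j$. Since $\eta<\theta z$, the arm rule never removes a best arm of a cluster. So $*$ survives, and $i^\circ$ is active whenever $i$ is.

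*Upper bounds.* If $D_i=\Delta_i$, take $j=*$ and $k=0$. Otherwise take $j=i^\circ$ and $k=\kappa$. Then $\delta:=d_i-d_j=2(1-k)D_i$ lies in $[cd_i,d_i]$.

By (1), $z^2\le\bar z^2:=4\rho_s\ell_i+C\log L$ at all times $t\ge1/d_i^2$. Set $b=(1-k)\bar z+k\eta+C/\sqrt L$. We claim that on $\mathcal T$, every $n<N_i(T)$ satisfies

$$S_{i,n}-\delta n+b\sqrt n\ge0.\tag{3}$$

For $n\le cL/\delta^2$ with $c$ small, this follows from $\eta+\delta\sqrt n\le b$. For larger $n$, consider the moment when $i$ is chosen with count $n$. Then $z\le\bar z$ and

$$U_i\ge U_j\ge-d_j+(z-\eta)x_j.$$

Also $x_j\ge(k-C/L)/\sqrt n$, trivially if $k=0$ and by Lemma 1(a) otherwise. Multiplying by $n$ gives (3). In particular, on $\mathcal T$,

$$N_i(T)\le1+(b+\eta)^2/\delta^2=(1+o(1))\rho_s\ell_i/D_i^2.$$

Let $\sigma$ be the first $n$ at which (3) fails, truncated at $\bar n_i$. Apply (3) at $\sigma-1$, and use $\mathbb E S_{i,\sigma}=0$ and Jensen's inequality. The last noise term is bounded in absolute value by the maximum of $\bar n_i$ such terms, so

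$$\delta\,\mathbb E\sigma\le b\sqrt{\mathbb E\sigma}+h,\qquad h=\delta+\sqrt{2\log(2\bar n_i)}\le C\log L/d_i.$$

Thus $\mathbb E\sigma\le b^2/\delta^2+2h/\delta$. Since $\min\{N_i(T),\bar n_i\}\le\sigma$ on $\mathcal T$, expanding $b^2$ proves the expectation bound.

*Lower bound.* Up to time $t_1=\lceil L^4/d_i^2\rceil<T$ we have $z^2\ge4\rho_s\ell_i-C\log L$. On $\mathcal T$ there are three possibilities.

- Arm $i$ is active through $t_1$. By then some arm is chosen with count at least $t_1/(2K)$, and its index is at most $o(d_i)$. At that moment $(z-\eta)x_i\le(1+o(1))d_i$.
- Arm $i$ is widely eliminated by $t_1$. Then $U_i<0$, so $(z-\eta)x_i\le d_i$.
- Arm $i$ is narrowly eliminated by $t_1$. Lemma 1 gives $d_i-d_{i^\circ}\ge(\theta z-\eta)(1+\kappa-C/L)x_i$.

In each case $zx_i\le(2+o(1))D_i$ at some time up to $t_1$, which gives the lower bound. □

It remains to control the rare runs in which $*$ is neglected or removed. Assume from now on that $\bar\rho\ge1/2$. This implies $z\ge(1+\kappa)\sqrt\Lambda$.

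Let $\mathcal E_0$ be the event that $|S_{j,n}|\le\sqrt{6Ln}$ for all $j$ and $n\le T$. It fails with probability at most $2K/T^2$. Put $H=\lceil L^2\rceil$ if $\kappa=0$ and $H=\lceil L\rceil$ otherwise. Choose a constant integer $J$ so large that, on $\mathcal E_0$,

$$N_j\ge JHn\quad\Longrightarrow\quad U_j\le-d_j+\tfrac12\sqrt{L/(Hn)}.\tag{4}$$

For $n\le2\bar n$, define $w(n)^2=2\log(Q/(Hn))-C_2$. Then $w(n)=\Theta(\sqrt L)$. If $C_2$ is large enough, (1) gives

$$t\le2KJHn\quad\Longrightarrow\quad z\ge w(n)+\tfrac12\sqrt{L/H}.\tag{5}$$

Indeed, we can ensure $\Lambda\ge w(n)^2+4$, so that $\sqrt\Lambda\ge w(n)+L^{-1/2}$. This suffices when $\kappa=0$. When $\kappa>0$, use also $\kappa\sqrt\Lambda\ge1/2$.

Let $\mathcal E_1$ be the event that $|S_{j,n}|\le w(n)\sqrt n+dn/4$ for all $j$ and $n\le\bar n$. We will use

$$\sum_{m=1,2,4,\dots}me^{-x\sqrt m}\le Ce^{-x/2}/x^2\qquad(x>0).\tag{6}$$

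Lemma 2 with thresholds $w(2m)+d\sqrt m/4$, for dyadic $m\le\bar n$, gives

$$\mathbb P(\mathcal E_1^c)\le C\sum_m\sqrt L\,\frac{Hm}{Q}e^{-cd\sqrt{mL}}\le\frac{CHe^{-cd\sqrt L}}{\sqrt L\,Qd^2}\le\frac{CF}{T\Delta^2}.$$

We now work on $\mathcal E_0\cap\mathcal E_1$.

**Case a:** *The optimal arm has not yet been removed.*

We show by induction that, up to and including any test that removes $*$,

$$U_*\ge-d/4\qquad\text{and}\qquad N_j\le JHN_*+1\ \text{ for all }j.\tag{7}$$

The count bound holds initially, and it implies $t\le2KJHN_*$.

If $N_*\le\bar n$, then $\mathcal E_1$ and (5) give $U_*\ge-d/4+\frac12\sqrt{L/(HN_*)}$. By (4), no suboptimal arm with $N_j\ge JHN_*$ is chosen next.

If $N_*>\bar n$, then $\mathcal E_0$ gives $U_*\ge-d/4$, while every such arm has index at most $-3d/4$. In both cases the count bound persists.

**Case b1:** *The optimal arm is widely eliminated by an arm $j$.*

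Let $n=N_j$ and $v=d_j\sqrt n$. By (7), $V_j>-d/4$, so

$$S_{j,n}/\sqrt n>z+3v/4.\tag{8}$$

The event $\mathcal E_0$ forces $n\le\bar n$, and then $\mathcal E_1$ forces $z<w(n)$. By (5), more than $2KJHn$ pulls have been made.

During the first $2KJHn$ pulls, some arm was chosen with count at least $JHn$. Arm $j$ was then active, with some count $n'\le n$. Comparing their indices through (4) and (5) yields

$$-d_j+S_{j,n'}/n'+\bar w/\sqrt{n'}\le0,\qquad\text{where }\bar w=w(\bar n).$$

Let $\nu\le n$ be the first sample size satisfying this inequality. It is a stopping time for the rewards of $j$, and $S_{j,\nu}/\sqrt\nu\le v-\bar w$. Define

$$\chi^2=\frac{S_{j,\nu}^2}{\nu}+\frac{(S_{j,n}-S_{j,\nu})^2}{n-\nu},$$

omitting the second term if $n=\nu$. We have $\bar w^2=2\log(Td^2)+O(\log L)$ and $z^2\ge L-C\log L$, so $z\ge0.7\bar w$.

If $v\ge\bar w$, then (8) gives $\chi^2\ge S_{j,n}^2/n\ge(1.45\bar w)^2$. If $v<\bar w$, then $S_{j,\nu}<0$, and (8) with Cauchy–Schwarz gives

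$$\chi^2\ge(\bar w-v)^2+(0.7\bar w+0.75v)^2\ge\frac{(1.45\bar w)^2}{1+0.75^2}>1.3\bar w^2.$$

Apply Lemma 2 to the observations up to $\nu$ and after $\nu$, over $O(L^2)$ dyadic boxes. This case has probability at most

$$CL^3e^{-0.65\bar w^2}\le L^C(Td^2)^{-1.3}\le CF/(T\Delta^2).$$

The last step uses $Td^2\ge T^{3/5}$ and $F=T^{o(1)}$.

**Case b2:** *The optimal arm is narrowly eliminated by an arm $j$.*

Here $\kappa>0$. Let $n=\min(N_*,N_j)$. The arm rule gives

$$S_{j,N_j}/N_j-S_{*,N_*}/N_*>\theta z(x_*+x_j)+d.$$

By Cauchy–Schwarz, Lemma 1(b) and $\bar\rho\ge1/2$,

$$\Big(\frac{S_{*,N_*}^2}{N_*}+\frac{S_{j,N_j}^2}{N_j}\Big)^{1/2}\ge\sqrt\Lambda-\frac C{\sqrt L}+d\sqrt{n/2}.$$

On $\mathcal E_0$ this requires $n\le CL/d^2$. By (7) and Lemma 1(a), $t\le CLn/\kappa^2$. Hence $\Lambda\ge2\log(Q\kappa^2/(Ln))-C$.

Given $n\in[m,2m)$, the larger count lies in one of $O(1/\kappa)$ dyadic blocks. Lemma 2 with $k=2$ and (6) bound the probability of this case by

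$$\frac C\kappa\sum_mL\cdot\frac{Lm}{\kappa^2Q}\,e^{-cd\sqrt{mL}}\le\frac{CLe^{-cd\sqrt L}}{\kappa^3Qd^2}\le\frac{CF}{T\Delta^2}.$$

**Combining the cases.** Let $\mathcal G$ be the event that $\mathcal E_0\cap\mathcal E_1$ holds and $*$ survives. We have shown that $\mathbb P(\mathcal G^c)\le CF/(T\Delta^2)$.

On $\mathcal G$, a suboptimal arm with $\bar n_i$ pulls has index at most $-3d_i/4<U_*$. Thus $N_i(T)\le\bar n_i$ on $\mathcal G$, and

$$\mathbb E[N_i(T)]\le\mathbb E\big[\min\{N_i(T),\bar n_i\}\mathbf 1_{\mathcal T}\big]+\bar n_iL^{-3}+T\,\mathbb P(\mathcal G^c).$$

Lemma 3 now gives both bounds of Theorem 1. □

## 5. Conclusions and future work

The safety of EClusUCB is governed by the harmonic mean of its two exploration parameters. On the critical curve, one parameter trades regret against commitment time. At the end of the curve, the shared clock makes $T/\log T$ the critical order of $\psi$.

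These results treat $K$ as fixed and assume $\Delta\ge T^{-1/5}$, and the term $F/\Delta^2$ may be loose when gaps differ greatly. They do not determine whether clustering helps when $K$ grows with $T$. That question needs bounds with explicit dependence on the cluster sizes.

## References

Anonymous. UCB with clustering and improved exploration. Manuscript, n.d.

Auer, P. and Ortner, R. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

Degenne, R., Nedelec, T., Calauzènes, C., and Perchet, V. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. In *AISTATS*, 2019.

Garivier, A., Kaufmann, E., and Lattimore, T. On explore-then-commit strategies. *arXiv:1605.08988*, 2016.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

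Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

Lai, T. L. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15:1091–1114, 1987.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

Lattimore, T. Optimally confident UCB: Improved regret for finite-armed bandits. *arXiv:1507.07880*, 2015.

Lattimore, T. Refining the confidence level for optimistic bandit strategies. *JMLR*, 19, 2018.

Qin, C. and Russo, D. Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. arXiv preprint, 2024.

Robbins, H. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41:1397–1409, 1970.

Salomon, A., Audibert, J.-Y., and El Alaoui, I. Regret lower bounds and extended upper confidence bounds policies in stochastic multi-armed bandit problem. *arXiv:1112.3827*, 2011.

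Siegmund, D. *Sequential Analysis*. Springer, 1985.

Yang, J., Tan, V. Y. F., and Jin, T. Best arm identification with minimal regret. *arXiv:2409.18909*, 2024.

Zhang, Q. and Ying, L. Fast and regret optimal best arm identification: Fundamental limits and low-complexity algorithms. *arXiv:2309.00591*, 2023.

# Appendix

Appendices A and C use the following standard facts (see Kaufmann et al., 2016). For two Bernoulli instances and a bounded stopping time $\sigma$, the divergence between the laws of the history up to $\sigma$ is

$$\mathrm{KL}=\sum_i\mathbb E[N_i(\sigma)]\,\mathrm{kl}(r_i,r_i').$$

For any event $\mathcal A$ determined by that history,

$$\mathrm{KL}\ge\mathbb P(\mathcal A)\log\frac1{\mathbb P'(\mathcal A)}-\log2,\qquad 
\mathbb P(\mathcal A)+\mathbb P'(\mathcal A^c)\ge\tfrac12e^{-\mathrm{KL}}.\tag{9}$$

Also, $\mathrm{kl}(r,r')\sim2(r-r')^2$ as $r,r'\to1/2$.

## A. Proof of Theorem 2

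Fix a small $u>0$ and then a sufficiently small $\Delta>0$. Let $r_1=1/2+\Delta$ and $r_2=1/2$, and give all other arms mean $1/4$. Define a second instance by changing only

$$r_1'=r_1-\frac{(1+u)\kappa^2\Delta}{1+\kappa^2},\qquad r_2'=r_2+\frac{(1+u)\Delta}{1+\kappa^2}.$$

In the second instance, arm 2 is optimal by a margin of $u\Delta$.

Put $n_2=(1+u)\bar\rho(1+\kappa^2)L/\Delta^2$ and $n_1=n_2/\kappa^2$, with $n_1=\infty$ if $\kappa=0$. Stop when arm 2 is removed, when $N_1>n_1$, when $N_2>n_2$, or at time $T$. Let $\mathcal A$ be the event that neither count limit has been exceeded at this stopping time.

Lemmas 3 and 1(a) show that $\mathcal T\subseteq\mathcal A$ in the first instance, so $\mathbb P(\mathcal A)\to1$. The divergence satisfies

$$\mathrm{KL}\le2(1+u)^3\Delta^2\frac{n_2}{1+\kappa^2}+O(1)=2(1+u)^4\bar\rho L+O(1).$$

When $\kappa=0$, arm 1 is unchanged and contributes nothing. By (9), $\mathbb P'(\mathcal A)\ge T^{-2\bar\rho(1+u)^5}$ for large $T$.

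On $\mathcal A$ we have $N_2(T)\le n_2$. The regret in the second instance is therefore at least $u\Delta(T-n_2)\mathbb P'(\mathcal A)$. Taking $u$ small proves the theorem. □

## B. Proof of Corollary 2

With one cluster, $D_i=\Delta_i/(1-\kappa)$. Thus (2) gives $\rho_s/D_i^2=(1+\kappa^2)/(2\Delta_i^2)$.

At the last pull of $*$ up to time $\tau$, another arm is active. Lemma 1(a) therefore gives, on every run,

$$\tau\le1+\big(1+(\kappa-C/L)^{-2}\big)\sum_{i\ne*}N_i(T).\tag{10}$$

In (i), $F=O(1)$, so both claims follow from Theorem 1 and (10).

In (ii), $F=o(1)$ and $\kappa^2L+\kappa\sqrt{L\log L}+\log L=O(L^\gamma)$. This gives the regret bound, and (10) gives $\mathbb E[\tau]=O(L/\kappa^2)$. On $\mathcal G$, (10) also gives $\tau<T$, and the surviving arm is $*$. Finally, $\mathbb P(\mathcal G^c)=o(1/T)$.

For Gaussian rewards, Section 4 used boundedness only for sub-Gaussianity and for the count bound in Lemma 1(b). The initial $\lceil\kappa^3L\rceil$ pulls supply that bound directly. They leave all counts equal, as Lemma 1(a) and (7) require. They number $o(L)$, so they lie below $\bar n_i$ and within the range $n\le cL/\delta^2$ where (3) holds regardless of the sampling rule. The proof is otherwise unchanged. □

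## C. Proof of Proposition 1

Write $\mathbb E[N_1(\tau)]=a\ell/(2\Delta^2)$ and $\mathbb E[N_2(\tau)]=b\ell/(2\Delta^2)$. The regret assumption excludes committing without data, so $a+b>0$.

Lower $r_1$ by $(1+1/L)\Delta b/(a+b)$ and raise $r_2$ by $(1+1/L)\Delta a/(a+b)$. Arm 2 becomes optimal with gap $\Delta/L\ge T^{-1/5}$, and

$$\mathrm{KL}=(1+o(1))\,\ell\,\frac{ab}{a+b}.$$

The event $\mathcal A=\{N_2(T)>T/2\}$ is determined at time $\tau$. The regret assumption bounds both $\mathbb P(\mathcal A)$ and $\mathbb P'(\mathcal A^c)$ by $L^{O(1)}/(T\Delta^2)$. By (9), $ab/(a+b)\ge u$ for some $u=1-o(1)$.

It follows that $b>u$, which is the regret lower bound, and that $a+b\ge b^2/(b-u)$. The last expression decreases in $b$ on $(u,2u]$. Substituting $b\le1+\kappa^2+o(1)$ proves the claim. □

## D. Proof of Theorem 3

We first bound a crossing probability from below, using the mixture likelihood-ratio method (Siegmund, 1985).

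**Lemma 4.** *Let $S_n$ be a simple symmetric random walk. If $w$ is large and $m\ge c_0w^4$, then*

$$\mathbb P\big(S_n\le-w\sqrt n\text{ for some }n\in[m,2m]\big)\ge cwe^{-w^2/2},$$

*where $c$ depends only on $c_0$.*

*Proof.* By symmetry, consider the first $\sigma\ge m$ with $S_\sigma\ge w\sqrt\sigma$. Tilt the walk exponentially by a parameter $\lambda$ drawn uniformly from $[0.8w/\sqrt m,\,0.9w/\sqrt m]$.

The tilted drift is $\tanh\lambda=(1-o(1))\lambda$. By Chebyshev's inequality at times $m$ and $2m$, the event $m<\sigma\le2m$ has probability at least $1/2$ under the mixture.

On this event $S_\sigma\le w\sqrt\sigma+1$. Also $\log\cosh\lambda\ge\lambda^2/2-\lambda^4/12$ and $m\lambda^4\le C$. The mixture likelihood ratio at $\sigma$ is therefore at most

$$C\frac{\sqrt m}{w}\int_{\mathbb R}e^{\lambda w\sqrt\sigma-\lambda^2\sigma/2}\,d\lambda\le\frac{Ce^{w^2/2}}w.$$

Changing measure back proves the lemma. □

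The upper bound in Theorem 3 follows from Theorem 1. For the lower bound, use the scaling of Section 4. Now $z^2=\Lambda$, and $S_{*,n}$ is a simple symmetric random walk. Put

$$m=\lceil1/(Ld^2)\rceil,\qquad w^2=2\log\frac{Q}{mL^2}+C_3,$$

where $C_3$ is a large constant. Then $w=\Theta(\sqrt L)$, $m\ge L^2/4$ and $d\sqrt{2m}\le2/\sqrt L$. Let $\mathcal B$ be the intersection of three events:

1. $|S_{j,k}|\le\eta\sqrt k$ for all $j\ne*$ and $k\le T$.
2. $S_{*,k}\le\eta\sqrt k$ for all $k\le2m$.
3. $S_{*,n}\le-w\sqrt n$ for some $n\in[m,2m]$.

The first two each have probability at least $1-L^{-3}$, and the first is independent of the others. The second and third are decreasing events in the independent rewards of $*$, so they are positively correlated (Harris, 1960). Lemma 4 gives

$$\mathbb P(\mathcal B)\ge c\sqrt L\,\frac{mL^2}{Q}\ge\frac{cL^{3/2}}{Qd^2}.$$

We claim that on $\mathcal B$, arm $*$ is pulled at most $n$ times, with $n$ as in the third event.

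While $N_*\le2m$, every arm has $V_j<-d$ and every suboptimal arm has $U_j>-d$. All eliminations are wide, so no suboptimal arm is removed. Now suppose $N_*=n$ at time $t$, and note that $t\ge n\ge L$.

**Case a:** $t\le L\sqrt T$. Every suboptimal index is at least $-d+z/(2\sqrt t)$. Write $t=nL^2y$. Using (1) and $z^2\ge L/2$,

$$z^2\Big(1-\tfrac12\sqrt{n/t}\Big)^2\le2\log\frac{Q}{nL^2}+C-2\log y-\frac1{4\sqrt y}\le2\log\frac{Q}{mL^2}+C.$$

For large $C_3$ this gives $z(1-\frac12\sqrt{n/t})\le w-5/\sqrt L$. Since $U_*\le(z-w)/\sqrt n$, we obtain $U_*<-d+z/(2\sqrt t)$. So $*$ is not chosen.

**Case b:** $t>L\sqrt T$. Some suboptimal arm has at least $t/(2K)$ pulls. Its index is at least $-d-\eta\sqrt{2K/t}\ge-2d$. Since $mL^2\le L\sqrt T$, (1) gives $z\le w-5/\sqrt L$. Hence $U_*<-2d$, and again $*$ is not chosen.

This proves the claim. The event $\mathcal B$ thus contributes at least

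$$\Delta(T-2m)\,\mathbb P(\mathcal B)\ge\frac{cTL^{3/2}}{Q\Delta}=\frac c\Delta\sqrt{\frac{TL}\psi}$$

to the expected regret. It is disjoint from $\mathcal T$, which contributes $(1+o(1))(K-1)\ell/(2\Delta)$ by Lemma 3. This proves the assertion for EClusUCB.

For OCUCB with $\alpha=2$, we have $z^2=2\log(\psi_0T/t)$ and no eliminations. This level satisfies (1) with $Q=T$ for $L\le t\le L\sqrt T$, as Case a requires. It is smaller afterwards, and Case b uses only an upper bound on $z$. So $\mathcal B$ contributes at least $cL^{3/2}/\Delta$, with $c$ now depending also on $\psi_0$. □
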